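# THE STORAGE AND PRECISION NEEDED TO SOLVE LINEAR INEQUALITIES WITH A SEPARATION ORACLE

Claude

*Autonomous unpublished manuscript*

Suppose that a polytope in $[-1,1]^n$ contains a ball of radius $2^{-\ell}$ and is accessible only through a separation oracle. For $\ell\ge\log n$, cutting-plane methods find a point in it with polynomially many calls and $O(n^2\ell)$ bits of storage. We prove nearly matching lower bounds on storage, valid for randomized algorithms. If the oracle's choice of cut may depend on earlier calls, an algorithm with $M\ge n\ell$ bits needs $\exp(\Omega(\min\{\sqrt{n^2\ell/M},\ \ell/\log n\}))$ calls, even on systems of $O(n)$ inequalities. Thus, for $\log^2n\ll\ell\le n^{O(1)}$, polynomially many calls require $\Omega(n^2\ell/\log^2 n)$ bits. If the cut must be a fixed function of the query and $\ell=n^{\Theta(1)}$, they still require $n^{2-o(1)}\ell$ bits.

*Key words:* Ellipsoid Algorithm, Separation Oracle, Working Precision, Constraint Dropping, Surrogate Cuts, Lower Bounds.

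## 1. Introduction

This paper asks how much a cutting-plane algorithm has to remember. The ellipsoid algorithm sees one violated inequality at a time, and summarizes all earlier ones by a center and an $n\times n$ matrix. The proofs that it is polynomial [10, 12] keep these to a number of digits that grows with the required accuracy.

Goldfarb and Todd [9] proposed a more economical implementation. They used floating-point arithmetic, protected the matrix by a stable $LDL^{\mathrm T}$ update, and suggested a product form whose factors can be discarded from time to time. It is natural to ask whether some device of this kind can preserve the polynomial bound with short numbers or few factors. When the constraints are available only through an oracle, we show that none can. The obstacle applies to every algorithm.

Let $X\subseteq[-1,1]^n$ be a polytope containing a ball of radius $2^{-\ell}$. Suppose a randomized algorithm retains $M$ bits between oracle calls, and finds a point of every such $X$ within $Q$ calls with probability at least $1/2$. Our first result (Theorem 4.4) allows the oracle to return any violated inequality, chosen in the light of earlier calls. It gives

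$$Q\ \ge\ \exp\Big(\Omega\big(\min\{\sqrt{n^2\ell/M},\ \ell/\log n\}\big)\Big)\qquad\text{for } M\ge n\ell. \tag{1.1}$$

The hard systems have at most $n/2$ inequalities besides the bounds on the variables, with coefficients of $O(\ell)$ bits.

Our second result (Theorem 5.2) covers oracles that always give the same answer at the same point. With $h=\lceil\sqrt{\log(nQ)}\,\rceil$, it gives

$$M\ >\ 2^{-40h}\,n^2\ell\qquad\text{provided } n,\ell\ge 2^{40h}. \tag{1.2}$$

For $\ell\ge\log n$, Vaidya's method [14] can be run with $O(n\ell)$ calls and $O(n^2\ell)$ bits [3]. So for $\ell=n^{\Theta(1)}$, the storage needed for polynomially many calls is determined within a factor $O(\log^2n)$ for general oracles, and within $n^{o(1)}$ for fixed ones.

Section 2 defines the model and the random data. Section 3 describes an oracle that maintains working sets of constraints and periodically drops them. Section 4 proves (1.1). Section 5 uses rounded surrogate cuts to prove (1.2). Section 6 draws the consequences for implementations and records the limits of the results.

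We close this section with the earlier work. The number of calls and the arithmetic per call have been studied extensively [11, 14], while the trade-off with storage was raised by Woodworth and Srebro [15]. Marsden, Sharan, Sidford and Valiant [13] proved the first such trade-off. Their key observation, which we use, is that independent vectors nearly orthogonal to a random matrix carry much information about it. Blanchard, Zhang and Jaillet [2] and Chen and Peng [6] extended the range to nearly quadratic storage, and [3] inserted a factor $\ell$ in bounds of this type. These results force at most about $n^2$ calls.

The closest work is that of Blanchard [1]. For $\ell\le n^{o(1)}$, and oracles whose answers change with time, he proved that $2^{\Omega(\ell)}$ calls are needed by deterministic algorithms with $n^{2-\delta}$ bits and by randomized algorithms with $n^{5/4-\delta}$ bits. We take from him the hierarchy of random blocks with increasing tolerances and periodically renewed cuts. His exponents are sharper than ours in his range. However, his bounds do not reach $n^2$ bits, and so do not constrain the precision of a stored matrix.

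To our knowledge, no superpolynomial bound was known for storage above $n^2$ bits, or for randomized algorithms with storage above $n^{5/4}$ bits. The main new ingredients are a pivoting rule that forces independent queries (Lemma 3.1), an argument that charges many blocks to the memory at a single instant (Lemma 4.3), and a volume estimate that handles fixed oracles (Lemma 5.1).

## 2. The model and the random data

Logarithms are to base 2, unmarked norms are Euclidean or spectral, and $C=[-1,1]^n$.

An *instance* consists of a polytope $X\subseteq C$ that contains a ball of radius $2^{-\ell}$, together with an oracle. Given a rational point $x$, the oracle either confirms that $x\in X$ or returns an inequality that holds on $X$ and fails at $x$. The oracle is *fixed* if its answer depends on $x$ alone.

A deterministic *algorithm with $M$ bits* has a state in $\{0,1\}^M$, with a prescribed initial value. At time $T=1,2,\dots$, its query is a function of $T$ and the state. Its next state is a function of $T$, the state and the answer. These functions are arbitrary, so computation and scratch space between calls are free. A randomized algorithm is a probability distribution over deterministic ones, so its random bits are also stored free of charge.

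An algorithm *solves* an instance in $Q$ calls if, with probability at least $1/2$, one of its first $Q$ queries lies in $X$. An algorithm that outputs a point can be made to query that point.

Both constructions use a matrix $A$ with $pm\le n/4$ rows $a_i^{\mathrm T}$, $n+1$ columns, and independent standard normal entries. Its rows are divided into blocks $A_1,\dots,A_p$ of $m$ rows each. We write
$$y=y(x)=(x,\,1/16)\in R^{n+1},$$
and identify a query $x$ with $y(x)$. For $x\in C$ we have $\|y\|\ge1/16$ and $\|y\|_1\le n+1$.

Call $A$ *regular* if $\|A\|\le2\sqrt n$ and $Ay(x^*)=0$ for some $x^*$ with $\|x^*\|\le1/2$.

For an $N\times d$ standard normal matrix with $N\le d$, each of the events $\sigma_{\max}>\sqrt d+\sqrt N+u$ and $\sigma_{\min}<\sqrt d-\sqrt N-u$ has probability at most $e^{-u^2/2}$ [7, Theorem II.13]. Take $u=\sqrt n/4$. Except with probability $2e^{-n/32}$, we have $\|A\|\le2\sqrt n$, and the first $n$ columns of $A$ have least singular value at least $\sqrt n/4$. The shortest solution of $Ay(x)=0$ then has norm at most $1/2$. In all our applications $n$ is large, so $A$ is regular with probability greater than $1/2$.

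By averaging, it therefore suffices to prove for each deterministic algorithm that

$$\Pr(A\text{ is regular and one of the first }Q\text{ queries lies in }X)\le 1/4. \tag{2.1}$$

## 3. Constraint dropping

Let $c=2^{-22}$. In this section and the next we assume

$$M\ge n\ell,\qquad R=\frac{n^2\ell}{M},\qquad 1\le p\le c\min\Big\{\sqrt R,\ \frac{\ell}{\log n}\Big\}. \tag{3.1}$$

In particular $n\ge R\ge c^{-2}$. Set
$$m=\lfloor n/(4p)\rfloor,\qquad g=\lfloor \ell/(4p)\rfloor,\qquad \tau_j=2^{(j-2p)g}\quad(0\le j\le p).$$
Let $s$ be the power of two with $2^{10}M\le pmgs<2^{11}M$, and put $\varphi=m/(4s)$. Since $m\ge n/(8p)$ and $n\ell/(64p)\le pmg\le n\ell/(16p)$, we have

$$g\ge100\log n,\qquad s\ge2^{14}p,\qquad \varphi\ge cR/p^2\ge2. \tag{3.2}$$

Round the entries of $a_i$ to multiples of $2^{-\ell}$, obtaining $\bar a_i$, and define
$$X=\{x\in C\mid -\tau_0\le\bar a_i^{\mathrm T}y(x)\le\tau_0,\ \ i=1,\dots,pm\}.$$
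As $\tau_0\ge2^{-\ell/2}$, rounding changes $a_i^{\mathrm T}y(x)$ by at most $(n+1)2^{-\ell}\le\tau_0/2$ on $C$. If $A$ is regular and $\|x-x^*\|\le2^{-\ell}$, then $|a_i^{\mathrm T}y(x)|\le2\sqrt n\,2^{-\ell}\le\tau_0/2$. Hence $X$ contains the required ball.

The oracle keeps a working set $I_j$ of rows from each block $j$, initially empty. If $x\notin C$, it returns the first violated bound. Otherwise it performs the following steps for $j=1,\dots,p$, stopping as soon as it returns an inequality.

*Step 1.* If $|\bar a_i^{\mathrm T}y|>\tau_0$ for some $i\in I_j$, return the violated inequality of the first such row.

*Step 2.* Let $i$ be the first row maximizing $|\bar a_i^{\mathrm T}y|$ in block $j$. If the maximum exceeds $\tau_j$, add $i$ to $I_j$, empty $I_j$ if it now has $s$ members, and return the violated inequality of row $i$.

*Step 3.* Otherwise the query *passes* block $j$.

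A query that passes every block receives any correct answer. Every point of $X$ passes every block, so we need only follow the algorithm until this first happens.

A query that causes an addition to $I_k$ is a *key* of level $k$. The $s$ keys that fill an empty $I_k$ form a *cycle* of level $k$. A key of level $k$ has passed every block $j<k$, and a query that passes block $j$ satisfies

$$|a_i^{\mathrm T}y|\le2\tau_j\qquad\text{for all rows } i\text{ of block }j. \tag{3.3}$$

Step 2 acts like partial pivoting, and it makes the keys of a cycle substantially independent.

**Lemma 3.1.** *Let $A$ be regular, let the columns of $Y$ be $r$ keys from one cycle of level $k$, and let $q=\lceil r/2\rceil$. Then the $q$th largest singular value of $Y$ satisfies*

$$\sigma_q(Y)\ge\tau_k/n^2. \tag{3.4}$$

**Proof.** Let the keys be $y_1,\dots,y_r$ in order of time, and let $i_1,\dots,i_r$ be the rows they added. Define
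$$Z_{uv}=\bar a_{i_u}^{\mathrm T}y_v\big/\bar a_{i_v}^{\mathrm T}y_v .$$
By Step 2, $Z$ has unit diagonal and entries of magnitude at most 1. If $u<v$, row $i_u$ was in the working set when $y_v$ survived Step 1, so $|Z_{uv}|\le\tau_0/\tau_k\le2^{-g}$.

The lower triangular part of $Z$ has determinant 1 and norm at most $r$. Its $q$th singular value $\sigma$ therefore satisfies $1\le r^{q-1}\sigma^{r-q+1}$, which gives $\sigma\ge1/r$. Thus
$$\sigma_q(Z)\ge1/r-r2^{-g}\ge1/(2r).$$
Now $Z$ is obtained from $Y$ by multiplying on the left by a matrix of norm at most $3\sqrt n$, and on the right by a diagonal matrix of norm at most $1/\tau_k$. Hence $\sigma_q(Y)\ge\tau_k/(6r\sqrt n)\ge\tau_k/n^2$. ∎

**Lemma 3.2.** *Let $Y$ be a fixed matrix with $r\le s$ columns satisfying* (3.4), *let $j<k$, and let $a$ be a standard normal vector. Then*
$$\Pr(\|Y^{\mathrm T}a\|_\infty\le2\tau_j)\le2^{-(k-j)gr/4}.$$

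**Proof.** On this event, each of the $q$ leading left singular vectors $w$ of $Y$ satisfies
$$|w^{\mathrm T}a|\le2\sqrt r\,n^2\tau_j/\tau_k\le n^32^{-(k-j)g}\le2^{-(k-j)g/2}.$$
These $q\ge r/2$ inner products are independent standard normal variables. Each lies in $[-\rho,\rho]$ with probability at most $\rho$. ∎

## 4. The lower bound

Fix a deterministic algorithm with $M$ bits and an integer $Q<\varphi^{p/2}$. Put $\lambda=\log(nQ)$, so that $\lambda\le2p\log n$. The *run* ends at time $Q$ or at the first query that passes every block, whichever comes first.

Level $j$ is *busy* in an interval of time if it has at least $m/2$ keys there. When level $j$ is not busy, many rows of block $j$ remain unseen. Keys of higher levels must nevertheless satisfy those rows, and we now measure the storage that this costs.

A *prediction at time $T$* consists of a set $\mathcal J$ of levels and, for each $j\in\mathcal J$, a set of $r_j\ge1$ keys from one cycle of some level $k_j>j$. These keys must occur in the run at or after time $T$. If $T_j$ is the time of the last of them, level $j$ must not be busy in $[T,T_j]$. The same keys may serve several levels. The *weight* of the prediction is
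$$\sum_{j\in\mathcal J}r_j(k_j-j).$$

The next proof takes a union bound over memory states, in the manner of Borodin and Cook [4]. Its replay from a short description resembles the pebbling arguments of [8].

**Lemma 4.1.** *The probability that $A$ is regular and the run has a prediction of weight at least $sp/16$ is at most $2^{-M}$.*

**Proof.** We describe a prediction by giving:

- the time $T$, and the state and working sets just before call $T$;
- the set $\mathcal J$ and, for each $j\in\mathcal J$, the level $k_j$ and the times of the $r_j$ chosen keys;
- for each $j\in\mathcal J$, a list of the times and row indices of all additions to $I_j$ during $[T,T_j]$.

Each list has fewer than $m/2$ entries, and $s\le m/8$. So the number of descriptions is at most
$$Q\,2^{M+pm}\big[(p+1)(Q+1)^s(Qm+1)^{m/2}\big]^p\le2^{M+2pm\lambda}.$$

Fix a description of weight at least $sp/16$, independently of $A$. For $j\in\mathcal J$, call a row of block $j$ *hidden* if it is in neither the described working set nor the list. Each of these blocks has at least $m-s-m/2\ge m/4$ hidden rows.

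Simulate the algorithm and the oracle from the described state and working sets, with one change. For $j\in\mathcal J$ and times up to $T_j$, Step 2 for block $j$ is taken from the list. That is, at a listed time the listed row is added and returned, and at any other time the query passes. If a simulated query passes every block, give a fixed dummy answer.

Let $Y_j$ be the matrix of simulated queries at the times of the keys chosen for $j$. Let $E_j$ be the event that $Y_j$ satisfies (3.4) for level $k_j$ and that $\|Y_j^{\mathrm T}a_i\|_\infty\le2\tau_j$ for every hidden row $i$ of block $j$. If $A$ is regular and the description is true, the simulation reproduces the run. In that case every $E_j$ holds, by Lemma 3.1 and (3.3).

Whether the description is true or not, the simulation makes no use of the hidden rows of block $j$ until after time $T_j$. Expose all rows that are not hidden. Then expose the hidden rows block by block, in nondecreasing order of $T_j$. When block $j$ is reached, the matrix $Y_j$ and the events for the preceding blocks are already determined. Lemma 3.2 applies independently to each hidden row, and so
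$$\Pr\Big(\bigcap_{j\in\mathcal J}E_j\Big)\le\prod_{j\in\mathcal J}2^{-mgr_j(k_j-j)/16}\le2^{-pmgs/256}.$$
By the choice of $s$ we have $pmgs/512\ge2M$, and by (3.2) we have $pmgs/512\ge2pm\lambda$. Summing over descriptions gives at most $2^{-M}$. ∎

**Lemma 4.2.** *The probability that the run ends with a query passing every block, and that level $p$ is not busy in the run, is at most $2^{-m\lambda}$.*

**Proof.** Describe the final time and the list of additions to $I_p$. There are at most $2^{m\lambda}$ such descriptions. For each, simulate from the initial state, taking Step 2 for block $p$ from the list.

The last simulated query $y$ is independent of the unlisted rows of block $p$, of which there are at least $m/2$. Since $\|y\|\ge1/16$, each of these rows satisfies (3.3) with probability at most $32\tau_p=2^{5-pg}\le2^{-4\lambda}$. The total probability is at most $2^{m\lambda}2^{-2m\lambda}$. ∎

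It remains to show that a short successful run contains a heavy prediction. We descend through the levels while shrinking an interval of time. Write $|J|$ for the number of calls in an interval $J$.

**Lemma 4.3.** *Suppose level $k\ge1$ is busy in $J$. Then there are a nonempty interval $J'\subseteq J$ with $|J'|\le|J|/\varphi$ and an integer $d$, $1\le d\le k$, such that:*

(i) *level $k-d$ is busy in $J'$, or $d=k$;*

(ii) *if $d>1$, then at every time $T\in J'$ there is a prediction of weight at least $sd/8$ whose set $\mathcal J$ lies strictly between $k-d$ and $k$.*

**Proof.** The interval $J$ contains at least $m/(2s)-2=2\varphi-2\ge\varphi$ complete cycles of level $k$. They occupy disjoint intervals. Choose the shortest, which has length at most $|J|/\varphi$.

For $0\le i\le\log s$, let $J_i$ be the interval from the first key of this cycle to its $(s/2^i)$th key. Let $d_i$ be the least $d\ge1$ such that $d=k$ or level $k-d$ is busy in $J_i$. The $d_i$ are nondecreasing, and $d_i\le p\le s$. Hence there is a least $i$ with $d_i\le2^i$. Take $J'=J_i$ and $d=d_i$, so that (i) holds.

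If $d>1$, then $i\ge1$ and $d\ge d_{i-1}>2^{i-1}$. The levels $k-1,\dots,k-2^{i-1}$ therefore lie above $k-d$, and none of them is busy in $J_{i-1}$. The $s/2^i$ keys of our cycle in $J_{i-1}\setminus J_i$ come after every $T\in J_i$. Assigning these keys to each of those levels gives a prediction at $T$ of weight
$$\frac{s}{2^i}\,(1+2+\dots+2^{i-1})\ \ge\ \frac{s2^i}{8}\ \ge\ \frac{sd}{8}.$$
∎

**Theorem 4.4.** *Let $c=2^{-22}$, $M\ge n\ell$ and $R=n^2\ell/M$, and let $p$ be an integer with $1\le p\le c\min\{\sqrt R,\ \ell/\log n\}$. If a randomized algorithm with $M$ bits solves every instance in $Q$ calls, then*
$$Q\ \ge\ (cR/p^2)^{p/2}.$$
*This holds even if it need only solve the instances of Section 3 with $A$ regular.*

**Proof.** Suppose $Q<\varphi^{p/2}$, and fix a deterministic algorithm. Assume that $A$ is regular, that a feasible query occurs by time $Q$, and that the event of Lemma 4.2 does not occur. Then level $p$ is busy in the run.

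Apply Lemma 4.3 repeatedly, starting with level $p$ and the whole run, until level 0 is reached. Each application divides the length of the interval by at least $\varphi$, so there are fewer than $p/2$ applications. The values of $d$ sum to $p$. Hence those greater than 1 sum to more than $p/2$.

Take $T$ in the last interval, and therefore in all of them. The predictions at $T$ given by (ii) have disjoint sets $\mathcal J$. Together they form one prediction of weight at least $sp/16$, so the event of Lemma 4.1 occurs.

The probability in (2.1) is thus at most $2^{-M}+2^{-m\lambda}\le1/4$. It follows that $Q\ge\varphi^{p/2}$ is necessary, and (3.2) completes the proof. ∎

Since $cR/p^2\ge1/c$, the largest admissible $p$ gives (1.1).

**Corollary 4.5.** *Suppose $1\le\log Q\le(c/2)\min\{\sqrt n,\ \ell/\log n\}$. A randomized algorithm that solves every instance in $Q$ calls has*
$$M\ \ge\ \frac{c^2\,n^2\ell}{4\log^2Q}.$$

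**Proof.** Put $M'=\max\{M,n\ell\}$, $R=n^2\ell/M'$ and $p=\lceil\log Q\rceil$. Then $p\le c\min\{\sqrt n,\ \ell/\log n\}$. If also $p\le c\sqrt R$, the theorem gives $Q\ge c^{-p/2}>Q$. So $R<p^2/c^2\le n$. This implies $M'=M$, and the bound follows from $p\le2\log Q$. ∎

## 5. Surrogate cuts

The oracle above uses its working sets to prevent an algorithm from recovering a forgotten cut by repeating a query. A fixed oracle cannot do this. We use instead a surrogate cut in the sense of [9], combining the rows of a block with weights equal to their residuals. The normal of this cut is linear in $y$, so queries in a small subspace reveal little. Random rounding extends this property to queries near the subspace.

Let $\lambda=\log(nQ)$ and $h=\lceil\sqrt\lambda\,\rceil$, and assume

$$n,\ell\ge2^{40h},\qquad M\le2^{-40h}n^2\ell. \tag{5.1}$$

We choose the parameters afresh:
$$p=2h,\qquad\varphi=2^h,\qquad m=4\lfloor n/(16p)\rfloor,\qquad g=\lfloor \ell/(2\cdot6^p)\rfloor.$$
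Then $m\ge n/(16h)\ge8\varphi$ and $g\ge\ell/(4\cdot36^h)$. Let $s$ be the largest power of $\varphi$ not exceeding $m/(8\varphi)$, so that $s>m/(8\varphi^2)$. From (5.1),

$$\varphi^h\ge nQ,\qquad g\ge32\varphi\lambda,\qquad M\le gsm/8. \tag{5.2}$$

Define $\gamma_{p+1}=2^{-g}$, $\gamma_j=\gamma_{j+1}^6$ for $j=p,\dots,1$, and $\delta_j=\gamma_j^2$. Note that $\gamma_1\ge2^{-\ell/2}$.

For each rational $x\in C$ and each block $j$, draw in advance an independent vector $\xi_j(x)$, uniform in $[0,1)^{n+1}$. If $x\notin C$, the oracle returns the first violated bound. Otherwise, for $j=1,\dots,p$, it forms
$$v=A_j^{\mathrm T}A_j\,y(x),\qquad \bar v=\gamma_j\lfloor v/\gamma_j+\xi_j(x)\rfloor,$$
with the floor taken componentwise. It then tests the following inequality in $z$:

$$\bar v^{\mathrm T}y(z)\le2(n+1)\gamma_j. \tag{5.3}$$

If $z=x$ violates (5.3), the oracle returns it. Otherwise $x$ *passes* block $j$.

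Let $X$ be the set of points of $C$ satisfying all the inequalities that can be returned in this way. There are finitely many of them, because the vectors $\bar v$ are bounded and lie on grids. A query that passes every block receives the first inequality defining $X$ that it violates, if there is one. Once $A$ and the $\xi_j(x)$ are drawn, this is a fixed oracle for $X$, and every feasible query passes every block.

Rounding changes $v^{\mathrm T}y(z)$ by at most $(n+1)\gamma_j$ on $C$. If $A$ is regular and $\|z-x^*\|\le2^{-\ell}$, then $v^{\mathrm T}y(z)\le4n\sqrt{n+1}\,2^{-\ell}\le\gamma_j$. So $z$ satisfies (5.3), and $X$ contains the required ball. Also, a query that passes block $j$ has $\|A_jy\|^2=v^{\mathrm T}y\le3(n+1)\gamma_j$, whence

$$\|A_jy\|\le n\gamma_{j+1}^3\le n2^{-g}\delta_{j+1}. \tag{5.4}$$

Fix a deterministic algorithm, and define the run as in Section 4. Call the run *safe* if, for each of its queries in $C$ and each $j$, all components of $v/\gamma_j+\xi_j(x)$ are farther than $4n\gamma_j$ from the integers. When a point is first queried in the run, its vectors $\xi_j(x)$ are independent of $A$ and of the earlier answers. Hence the run is unsafe with probability at most
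$$Qp(n+1)\cdot8n2^{-g}\le1/8.$$
If $A$ is regular and the run is safe, then replacing $y$ by any vector within distance $\delta_j$ of it leaves $\bar v$ unchanged, since $\|A_j^{\mathrm T}A_j\|\le4n$.

For $1\le j\le p+1$, a query *reaches* level $j$ if it lies in $C$ and passes all blocks before $j$. A subsequence of the queries is *$j$-independent* if its members all reach level $j$ and each is farther than $\delta_j$ from the linear span of the preceding members. Every subsequence of a $j$-independent sequence is again $j$-independent.

**Lemma 5.1.** *Outside an event of probability at most $1/8$, the following holds whenever $A$ is regular and the run is safe. Let $1\le j\le p$, and let an interval $[T,T']$ of the run contain a $(j+1)$-independent sequence of length $r$. Suppose that either $r=s$, or $T=1$ and $1\le r\le s$. Then the interval contains a $j$-independent sequence of length $\varphi r$.*

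**Proof.** Suppose that the conclusion fails. Go through the queries of the interval that reach level $j$. *Mark* a query if it belongs to the given sequence, or if it is farther than $\delta_j$ from the span of the queries already marked. Those marked for the second reason form a $j$-independent sequence. So fewer than $(\varphi+1)r\le m/4$ queries are marked.

Let $V$ be the span of the marked queries, and let $D$ be the factor by which $A_j$ multiplies volume on $V$. The given $r$ vectors span a parallelotope of volume at least $\delta_{j+1}^r$. By (5.4), its image has volume at most $(n2^{-g}\delta_{j+1})^r$. Each further dimension of $V$ contributes a factor of at most $\|A_j\|\le n$. Therefore

$$D\le n^{\varphi r}(n2^{-g})^r\le2^{-gr/2}. \tag{5.5}$$

Describe the failure by $r$, $j$, $T$, $T'$, the marked times and, if $T>1$, the state at time $T$. For given $r$, the number of descriptions apart from the state is at most
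$$pQ^2(Q+1)^{2\varphi r}\le2^{4\varphi r\lambda}\le2^{gr/8}.$$

Fix a description, all the vectors $\xi$, and all blocks other than $A_j$. Simulate the algorithm from time $T$, maintaining an orthonormal basis $e_1,e_2,\dots$ for the span of the queries made so far at marked times. Whenever a vector $e_i$ is added, read $A_je_i$ and $A_j^{\mathrm T}A_je_i$. To compute $v$ for block $j$, replace $y$ by its projection on the current span. Give a dummy answer to a query that passes every block.

If $A$ is regular, the run is safe and the description is true, then the simulation reproduces the run, and its volume factor $D$ satisfies (5.5).

In any case $D=\prod_i\rho_i$, where $\rho_i$ is the distance of $A_je_i$ from $U=\operatorname{span}(A_je_1,\dots,A_je_{i-1})$. We now use a standard conditioning argument (compare [5]). Before $e_i$ is used, we know the action of $A_j$ on $W=\operatorname{span}(e_1,\dots,e_{i-1})$ and the action of $A_j^{\mathrm T}$ on $U$. These are linear measurements of $A_j$, each chosen as a function of the previous ones. Conditionally on them, the part of $A_j$ that maps $W^\perp$ to $U^\perp$ is still standard normal.

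Thus $\rho_i^2$ is conditionally chi-squared with $\nu=m-i+1>3m/4$ degrees of freedom. As $m/2$ is even,
$$\mathrm E\big[\rho_i^{-m/2}\mid\text{past}\big]=\frac1{(\nu-2)(\nu-4)\cdots(\nu-m/2)}\le1.$$
It follows that $\mathrm E\,D^{-m/2}\le1$. By Markov's inequality, (5.5) holds in the simulation with probability at most $2^{-grm/4}$. Summing over descriptions and using (5.2), we obtain a total of at most
$$\sum_{r\ge1}2^{gr/8-grm/4}+2^{M+gs/8-gsm/4}\le1/8.$$
∎

**Theorem 5.2.** *Let $h=\lceil\sqrt{\log(nQ)}\,\rceil$, and suppose that $n,\ell\ge2^{40h}$ and $M\le2^{-40h}n^2\ell$. For every randomized algorithm with $M$ bits there is an instance with a fixed oracle that it does not solve in $Q$ calls.*

**Proof.** Fix a deterministic algorithm. Assume that $A$ is regular, the run is safe and the conclusion of Lemma 5.1 holds. We show that no query of the run passes every block, which proves (2.1).

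Such a query would be a $(p+1)$-independent sequence of length 1, since $\|y\|\ge1/16>\delta_{p+1}$. Write $s=\varphi^e$. We have $e\le h$, because $s\le n\le\varphi^h$. Applying the lemma $e$ times to the whole run gives a $(p+1-e)$-independent sequence of length $s$.

Now apply the lemma to the interval occupied by any $(j+1)$-independent sequence of length $s$. The resulting sequence splits into $\varphi$ consecutive $j$-independent sequences of length $s$, and these occupy disjoint subintervals. We can repeat this through the remaining $p-e\ge h$ levels. The run then contains at least $\varphi^h>Q$ disjoint nonempty intervals, which is impossible. ∎

## 6. Floating-point factorizations and product forms

The bounds apply to any implementation that learns about $X$ only from the oracle, whatever formulae it uses for its updates.

**Corollary 6.1.** (i) *Suppose an algorithm stores $O(n^2)$ words of $b\ge\log n$ bits and $O(n)$ words of $O(\ell)$ bits. In the worst case it needs*
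$$\exp\big(\Omega(\sqrt{\min\{n,\ \ell/b\}}\,)\big)\ \text{calls}.$$

(ii) *Suppose it stores $O(k)$ vectors of length $n$, with entries of $O(\ell)$ bits. In the worst case it needs*
$$\exp\big(\Omega(\min\{\sqrt{n/k},\ \ell/\log n\})\big)\ \text{calls}.$$

(iii) *Let $\ell=n$, and suppose $b\le n^{1-\delta}$ in* (i), *or $k\le n^{1-\delta}$ in* (ii), *for a constant $0<\delta<1$. Then it needs $n^{\Omega(\log n)}$ calls even with a fixed oracle.*

**Proof.** For (i) and (ii), substitute $M=O(n^2b+n\ell)$ and $M=O(kn\ell)$ in (1.1). In (iii) we have $M=O(n^{3-\delta})$. For large $n$, Theorem 5.2 then applies whenever $\log Q$ is at most a sufficiently small multiple of $\delta^2\log^2n$. ∎

Part (i) covers a floating-point $LDL^{\mathrm T}$ factorization, even when the center is held in extended precision. Part (ii) covers a product form that is reset or compressed so as to keep at most $k$ factors.

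**Remarks.** (1) Fix $0<\delta\le1$, and suppose $M\le n^{2-\delta}\ell$ and $c^{-1}\log n\le\ell\le n^{\delta/4}$. Theorem 4.4 with $R=n^\delta$ and $p=\lfloor c\ell/\log n\rfloor$ gives $Q\ge2^{\Omega(\delta\ell)}$. So the exponential dependence on $\ell$ found in [1] holds for randomized algorithms up to nearly quadratic storage, if the oracle may use the history.

(2) For a deterministic algorithm that never repeats a query, the answers given in Section 3 extend to a fixed oracle. Theorem 4.4 therefore holds for such algorithms with fixed oracles as well.

(3) Stored constraints count towards $M$. Our results do not apply when the constraint matrix can be reread at no cost in storage, as when the deepest cut is found by scanning it. Nor do they cover oracles that must return the most violated of all the inequalities, or the value of a convex function.

(4) The results are asymptotic, and we have not tried to make the constants realistic. The exact trade-off also remains open. The recursive method of [3] uses $O(n^2\ell/p)$ bits and $(O(n\ell/p))^p$ calls with a fixed oracle. In that setting, any constant factor of storage can thus be saved while the number of calls stays polynomial.
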